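\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=0pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\HH}{\mathcal H}\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}\newcommand{\EE}{\mathcal E}
\newcommand{\RR}{\mathbb R}\newcommand{\NN}{\mathbb N}
\newcommand{\X}{\mathsf X}\newcommand{\Sa}{\mathsf S}
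\newcommand{\Z}{\mathsf Z}\newcommand{\x}{\mathsf x}
\newcommand{\y}{\mathsf y}\newcommand{\z}{\mathsf z}
\newcommand{\p}{\mathsf p}\newcommand{\q}{\mathsf q}
\newcommand{\s}{\mathsf s}\newcommand{\ts}{\mathsf t}
\newcommand{\us}{\mathsf u}\newcommand{\g}{\mathsf g}
\newcommand{\h}{\mathsf h}\newcommand{\m}{\mathsf m}
\newcommand{\bs}{\mathsf b}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\DeclareMathOperator{\zer}{zer}\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\prox}{prox}\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Multivariate Monotone Inclusions in Saddle Form\\
without Kuhn--Tucker Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theorem of B\`ui and Combettes for asynchronous
block-iterative saddle splitting assumes that the dual problem has a
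solution. We analyze their algorithm without this assumption. If it
fails, the iterates are unbounded and, with truncated steps, the
normalized iterates converge strongly to the least-norm vector in the
closure of the range of the saddle operator. We characterize the runs
for which this limit holds, and show that delays can destroy it when
the steps are not truncated. On finite-dimensional minimization
problems and variational inequalities with a nonempty bounded solution
set, the unmodified algorithm solves the primal problem with no
qualification condition. A variant, still fully split, block-iterative,
and asynchronous, converges strongly to a least-squares Kuhn--Tucker
point whenever one exists.
\end{abstract}

\noindent\textbf{MSC.} 47H05, 47J25, 49M27, 65K05, 90C25.

\section{Introduction}

In 1971, Pazy \cite{Pazy} showed that the iterates of a nonexpansive
operator remain informative in the absence of fixed points: their
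average velocity converges to the minimal displacement vector. This was
extended to products of resolvents in \cite{Reich}. There is now a
theory of inconsistent and degenerate problems for the
Douglas--Rachford method \cite{BHM,BM,RLY}, primal-dual and augmented
Lagrangian methods \cite{ACT,Mal}, accelerated and randomized
fixed point iterations \cite{PPR,PR}, and graph splitting for
feasibility problems \cite{CLT}. Asynchronous block-iterative
projective splitting has remained outside this theory, in two respects.
\begin{itemize}
\item Its convergence theorems \cite{BC,Acta,CE,JE}, including the
recent randomized and inexact ones \cite{CM,Inex}, require a
Kuhn--Tucker point. This excludes inconsistent problems, as well as
solvable problems that have no multiplier.
\item It does not iterate a nonexpansive operator. The update depends
on a changing collection of past iterates, and the usual tool, Fej\'er
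monotonicity, is void when the target set is empty.
\end{itemize}
We address both points for the model of B\`ui and Combettes \cite{BC}.

\begin{problem}\label{prob}
Let $\HH=\bigoplus_{i\in I}\HH_i$ and $\GG=\bigoplus_{k\in K}\GG_k$ be
finite direct sums of real Hilbert spaces and let $\alpha>0$. For
$i\in I$ and $k\in K$, the data are $s_i^*\in\HH_i$, $r_k\in\GG_k$, and
\begin{enumerate}[label={\rm[\alph*]}]
\item maximally monotone operators $A_i$ on $\HH_i$ and $B_k^m,D_k^m$
on $\GG_k$;
\item $\alpha$-cocoercive operators $C_i\colon\HH_i\to\HH_i$ and
$B_k^c,D_k^c\colon\GG_k\to\GG_k$;
\item monotone operators $Q_i\colon\HH_i\to\HH_i$ and
$B_k^l,D_k^l\colon\GG_k\to\GG_k$, with Lipschitz constants
$\alpha_i^l,\beta_k^l,\delta_k^l$;
\item bounded linear operators $L_{ki}\colon\HH_i\to\GG_k$;
\item a monotone $\chi$-Lipschitzian operator
$R=(R_i)_{i\in I}\colon\HH\to\HH$.
\end{enumerate}
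Set $P_k=((B_k^m+B_k^c+B_k^l)^{-1}+(D_k^m+D_k^c+D_k^l)^{-1})^{-1}$ and
$(Lx)_k=\sum_iL_{ki}x_i$. The primal problem asks for $x\in\HH$ with
\begin{equation}\label{primal}
(\forall i\in I)\quad s_i^*\in A_ix_i+C_ix_i+Q_ix_i+R_ix
+\sum_{k\in K}L_{ki}^*P_k\big((Lx)_k-r_k\big).
\end{equation}
The dual problem asks for $v^*\in\GG$ such that, for some $x\in\HH$ and
all $i\in I$ and $k\in K$,
\begin{equation}\label{dual}
s_i^*-(L^*v^*)_i\in A_ix_i+C_ix_i+Q_ix_i+R_ix
\quad\text{and}\quad v_k^*\in P_k\big((Lx)_k-r_k\big).
\end{equation}
Such a pair $(x,v^*)$ is a Kuhn--Tucker point. Neither problem is
assumed to be solvable.
\end{problem}

The main result of \cite{BC}, Theorem~3.5, gives weak convergence to a
Kuhn--Tucker point if \eqref{dual} has a solution. Theorem~3.7 there
gives strong convergence of a variant under the same hypothesis. The
closest results without it concern synchronous methods for minimization.
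For $\min(f+g)$, Bauschke and Moursi \cite{BM} give conditions under
which the Douglas--Rachford shadow sequence converges weakly to a
solution of a minimally perturbed problem, and \cite{RLY} studies the
objective values when primal or dual solutions are missing. Infeasible
constraints and missing multipliers are treated in \cite{Mal} for the
primal-dual hybrid gradient method with linear constraints, and in
\cite{ACT} for the augmented Lagrangian method. The coordinate updates
of \cite{PPR} apply random blocks of a fixed averaged operator.

For Problem~\ref{prob}, under the activation rules, delays, and scaling
parameters of \cite{BC}, we prove the following.
\begin{enumerate}[label=(\arabic*)]
\item The algorithm of \cite{BC} has bounded iterates if and only if
\eqref{dual} is solvable. Otherwise, with truncated steps, its
normalized iterates converge strongly to the \emph{defect} of the
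problem, at the rate $O(1/\sqrt n)$ if the defect is attained
(Theorem~\ref{t1}).
\item For general steps, a nonzero defect is identified if and only if
each step is negligible relative to the sum of the steps. Delays can
make this fail (Example~\ref{ex}).
\item If the problem is variational and feasible but has no
multipliers, the averaged primal iterates of the unmodified algorithm
cluster only at solutions. In finite dimension, their distance to the
solution set tends to $0$ if this set is nonempty and bounded. No
deterministic proximal method can guarantee convergence to a single
solution in this setting (Proposition~\ref{imp}).
\item A variant converges strongly to a Kuhn--Tucker point of the
minimally perturbed problem if and only if there is one
(Theorem~\ref{t2}). Every polyhedral problem has one.
\end{enumerate}

The main tool is Proposition~\ref{comp}, which replaces the fixed point
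in the Fej\'er inequality with a proximal trajectory run with the
algorithm's own step lengths. Comparing two discrete trajectories is an
idea from semigroup theory \cite{Kob}; here one of them is neither
implicit nor synchronous. We also use the half-spaces of \cite{BC},
ergodic averaging \cite{Bruck}, and the interpretation of a primal-dual
method as a penalty method \cite{Mal}. Unboundedness in the absence of
zeros is known for the synchronous projection method of \cite{SS}.
Computing residual-minimizing points of monotone equations by
regularization goes back at least to \cite{Rya}; the contribution of
Theorem~\ref{t2} is to do so by asynchronous block-iterative splitting,
with no subproblem to solve.

Section~\ref{s2} introduces the generalized solutions and two abstract
principles. The algorithms are analyzed in Section~\ref{s3} and applied
in Section~\ref{s4}. Facts on monotone operators are collected in
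Appendix~\ref{app}.

\medskip\noindent\textbf{Notation.}
We use the notation of \cite{Book}. In particular, $J_A$ is the
resolvent of $A$, $\cran A$ is the closure of its range, $\iota_V$ and
$N_V$ are the indicator function and the normal cone operator of $V$,
and $\Gamma_0(\KK)$ is the class of proper lower semicontinuous convex
functions on $\KK$. The arrow $\to$ denotes strong convergence. We say
that a sequence \emph{approaches} a set $W$ if its weak sequential
cluster points lie in $W$ and if, whenever the space is
finite-dimensional and $W$ is nonempty and bounded, its distance to $W$
tends to $0$. Adding a null sequence preserves this property.

\section{The normal saddle form of Problem~\ref{prob}}\label{s2}

Set $\KK=\HH\oplus\GG\oplus\GG$, $\X=\KK\oplus\GG$, and
$r=(r_k)_{k\in K}$. Let $\Pi\colon\X\to\KK$ and $\Pi'\colon\X\to\GG$ be
the coordinate maps. For $w=(x,y,z)\in\KK$, put
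\begin{align*}
Aw&=\textstyle\prod_i(A_ix_i-s_i^*)\times\prod_kB_k^my_k
\times\prod_kD_k^mz_k,&Uw&=Lx-y-z,\\
Qw&=\big((Q_ix_i+R_ix)_i,(B_k^ly_k)_k,(D_k^lz_k)_k\big),&
Cw&=\big((C_ix_i)_i,(B_k^cy_k)_k,(D_k^cz_k)_k\big).
\end{align*}
The saddle operator of \cite{BC} is
$\Sa=\mathsf A+\mathsf B+\mathsf C$, where
\[
\mathsf A(w,v^*)=Aw\times\{r\},\quad
\mathsf B(w,v^*)=(Qw+U^*v^*,-Uw),\quad \mathsf C(w,v^*)=(Cw,0).
\]
By \cite[Proposition~2.2]{BC}, $\Sa$ is maximally monotone, it has a
zero if and only if \eqref{dual} is solvable, and every zero
$(x,y,z,v^*)$ yields a Kuhn--Tucker point $(x,v^*)$, with $x$ solving
\eqref{primal}.

\begin{definition}
The \emph{defect} of Problem~\ref{prob} is $\m=\proj_{\cran\Sa}0$. The
\emph{normal saddle form} is the problem of finding a point in
$\Z=\Sa^{-1}\m$.
\end{definition}

The word ``normal'' follows \cite{BHM}. The operator $\Sa-\m$ is the
saddle operator obtained by translating $s_i^*$, $r_k$, and the values
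of $B_k^m$ and $D_k^m$. The number $\|\m\|$ is the infimum of the norms
of such translations that make \eqref{dual} solvable, and $\Z$ is the
set of minimizers of $\dist(0,\Sa\,\cdot)$. If \eqref{dual} is
solvable, then $\m=0$ and $\Z=\zer\Sa$. The next notion of solution
involves no multiplier.

\begin{definition}
Problem~\ref{prob} is \emph{variational} if $A=\partial F+A'$, where
$F\in\Gamma_0(\KK)$ and $A'$ is maximally monotone with $\dom A'=\KK$.
In this case, set $Y=A'+C+Q$ and, for $\g\in\X$,
$V_\g=\{w\mid Uw=r-\Pi'\g\}$. The problem is \emph{$\g$-feasible} if
$V_\g\cap\dom F\neq\varnothing$, and we then set
\[
W_\g=\{w\in\KK\mid\Pi\g\in\partial(F+\iota_{V_\g})(w)+Yw\}.
\]
\end{definition}

Since $U^*v^*$ is normal to $V_\g$, we have
$\Pi(\Sa^{-1}\g)\subset W_\g$. The first set can be empty when the
second is not. In minimization problems, $W_0$ is the set of all
minimizers (Section~\ref{s4}).

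From now on, $\x_0=(w_0,v_0^*)\in\X$ is fixed. Let $\EE$ be the set of
triples $(\p,\ts,\xi)$ such that, for some $\q\in\X$,
\[
\ts\in\mathsf A\p+\mathsf B\p+\mathsf C\q\quad\text{and}\quad
\xi=(4\alpha)^{-1}\|\Pi(\p-\q)\|^2.
\]

\begin{proposition}\label{basic}
Let $(\p,\ts,\xi)\in\EE$. Then:
\begin{enumerate}
\item $\scal{\p-\us}{\ts-\us^*}\geq-\xi$ for every
$(\us,\us^*)\in\gra\Sa$.
\item $\ts\in\cran\Sa$.
\item $U\Pi\m=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): The operator $\mathsf A+\mathsf B$ is monotone and, by
cocoercivity, for every $\us\in\X$,
\begin{equation}\label{coco}
\scal{\p-\us}{\mathsf C\q-\mathsf C\us}\geq
\alpha\|\mathsf C\q-\mathsf C\us\|^2
-\|\Pi(\p-\q)\|\,\|\mathsf C\q-\mathsf C\us\|\geq-\xi.
\end{equation}
(ii): Combine (i) and Lemma~\ref{a2}(ii).

(iii): The range of $\Sa$ is invariant under translation by
$(U^*v^*,0)$, $v^*\in\GG$. The least-norm element of its closure is
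therefore orthogonal to these vectors.
\end{proof}

\begin{proposition}\label{gap}
Suppose that Problem~\ref{prob} is variational and $\g$-feasible. For
$u\in V_\g\cap\dom F$ and $u^*\in Yu$, define the gap function
\[
G\colon w\mapsto F(w)-F(u)+\scal{w-u}{u^*-\Pi\g+U^*v_0^*}.
\]
Let $0<\tau_n\to+\infty$. Then:
\begin{enumerate}
\item $G(\Pi\p)\leq\scal{\p-(u,v_0^*)}{\ts-\g}+\xi$ for every
$(\p,\ts,\xi)\in\EE$.
\item A sequence $(\omega_n)$ in $\KK$ approaches $W_\g$ if, for every
gap function $G$,
\begin{equation}\label{pen}
\varlimsup\Big(G(\omega_n)
+\frac{\tau_n}{2}\|U\omega_n-r+\Pi'\g\|^2\Big)\leq0.
\end{equation}
\item If $\g=\m$, then $(\Pi J_{\tau_n\Sa}\x_0)$ approaches $W_\m$.
\item If $\g=0$ and $W_0\neq\varnothing$, then $\m=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Write $\p=(w,v^*)$ and $\ts=(f^*+a^*+Qw+C\Pi\q+U^*v^*,r-Uw)$, with
$f^*\in\partial F(w)$ and $a^*\in A'w$. Since $\Pi'(\ts-\g)=-U(w-u)$,
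\[
\scal{\p-(u,v_0^*)}{\ts-\g}
=\scal{w-u}{f^*+a^*+Qw+C\Pi\q-\Pi\g+U^*v_0^*}.
\]
Now use the subgradient inequality, the monotonicity of $A'+Q$, and
\eqref{coco}.

(ii): Suppose that a subsequence converges weakly to $\omega$. Along
it, $\varliminf G(\omega_n)\geq G(\omega)>-\infty$. Hence \eqref{pen}
yields $\omega\in V_\g$ and $G(\omega)\leq0$ for every $G$. It follows
that $\scal{\omega-u}{f^*+u^*-\Pi\g}\leq0$ whenever
$f^*\in\partial(F+\iota_{V_\g})(u)$ and $u^*\in Yu$. Since
$\partial(F+\iota_{V_\g})+Y$ is maximally monotone by
Lemma~\ref{a1}(ii), $\omega\in W_\g$.

Now let $\KK$ be finite-dimensional, let $\overline w\in W_\g$, and
suppose that $W_\g$ lies in the ball with center $\overline w$ and
radius $\varrho$. Let $\omega_n'$ be the projection of $\omega_n$ onto
the concentric closed ball of radius $\varrho+1$. We have
$\overline w\in V_\g$ and, by monotonicity of $Y$,
$G(\overline w)\leq0$. As $\omega_n'\in[\overline w,\omega_n]$,
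convexity shows that the bounded sequence $(\omega_n')$ satisfies
\eqref{pen}. Thus $\dist(\omega_n',W_\g)\to0$, which forces
$\omega_n'=\omega_n$ for $n$ large.

(iii): Set $\z_\tau=J_{\tau\Sa}\x_0$ and
$\y_\tau=(\x_0-\z_\tau)/\tau$. Then $(\z_\tau,\y_\tau,0)\in\EE$ and (i)
gives
\begin{equation}\label{tik}
G(\Pi\z_\tau)\leq\|w_0-u\|\,\|\y_\tau-\g\|
-\tau\scal{\y_\tau}{\y_\tau-\g}.
\end{equation}
For $\g=\m$, Lemma~\ref{a2}(i) bounds the right-hand side by
$\|w_0-u\|^2/(2\tau)-\tau\|\y_\tau-\m\|^2/2$. Since
$\Pi'\y_\tau=r-U\Pi\z_\tau$, (ii) applies.

(iv): Take $u\in W_0$ and $u^*\in Yu$ with
$-u^*\in\partial(F+\iota_{V_0})(u)$. Then $G(u)=0$ and $G\geq0$ on
$V_0$. For $\tau\geq1$,
$G(u+(\Pi\z_\tau-u)/\tau)\leq G(\Pi\z_\tau)/\tau$. Let $\tau\to+\infty$.
Lemma~\ref{a2}(iii), \eqref{tik}, and lower semicontinuity give
$G(u-\Pi\m)\leq-\|\m\|^2$. But $u-\Pi\m\in V_0$ by
Proposition~\ref{basic}(iii), so $\m=0$.
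\end{proof}

Both algorithms below are instances of the following scheme, in which
$\varepsilon\in\left]0,1\right[$:
\begin{equation}\label{scheme}
\begin{array}{l}
\text{for }n=0,1,\ldots\\
\left\lfloor\begin{array}{l}
\eta_n\geq0;\ \ \g_n\in\X;\ \ \h_n=\g_n+\eta_n(\x_0-\x_n);\\
(\p_n,\ts_n,\xi_n)\in\EE;\ \ \s_n=\ts_n-\h_n;\\
\Delta_n=\scal{\x_n-\p_n}{\s_n}-\xi_n-\eta_n\|\x_n-\p_n\|^2/2;\\
\text{if }\Delta_n>0\colon\ \
\varepsilon\min\{1,\Delta_n/\|\s_n\|^2\}\leq\theta_n
\leq(2-\varepsilon)\Delta_n/\|\s_n\|^2;\\
\text{else}\colon\ \ \theta_n=0;\\
\x_{n+1}=\x_n-\theta_n\s_n.
\end{array}\right.
\end{array}
\end{equation}
Given $M\in\NN$, we write
\[
d_n=\|\x_{n+1}-\x_n\|,\quad
\overline d_n=\max_{(n-M)^+\leq\nu\leq n}d_\nu,\quad
\rho_n=\|\x_n-\p_n\|+\|\s_n\|+\sqrt{\xi_n},\quad
\Theta_n=\sum_{\nu<n}\theta_\nu.
\]
The upper bound on $\theta_n$ implies that
\begin{equation}\label{step}
2\theta_n\Delta_n\geq(1+\varepsilon/2)d_n^2
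\quad\text{and}\quad d_n\leq2\rho_n.
\end{equation}
In this section, the choice of $(\p_n,\ts_n,\xi_n)$ enters only through
the following condition, where $\kappa\geq1$:
\begin{equation}\label{ctrl}
\rho_n\leq\kappa\overline d_n.
\end{equation}

\begin{proposition}\label{comp}
In \eqref{scheme}, suppose that $\eta_n=0$, $\g_n=0$, and \eqref{ctrl}
holds for every $n$. Set $\Lambda=2\kappa\sqrt{(M+1)/\varepsilon}$. Let
$(\us_0,\us_0^*)\in\gra\Sa$. Then there is a sequence
$(\us_n,\us_n^*)_{n\geq1}$ in $\gra\Sa$ such that, for every $n\in\NN$,
$\us_{n+1}=\us_n-\theta_n\us_{n+1}^*$,
$\|\us_{n+1}^*\|\leq\|\us_n^*\|$, and
\begin{equation}\label{master}
\|\x_n-\us_n\|^2+\frac1{\Lambda^2}\sum_{\nu<n}\rho_\nu^2\leq
\|\x_0-\us_0\|^2+\Lambda^2\|\us_0^*\|^2\sum_{\nu<n}\theta_\nu^2.
\end{equation}
\end{proposition}
\begin{proof}
If $\theta_n=0$, set $(\us_{n+1},\us_{n+1}^*)=(\us_n,\us_n^*)$.
Otherwise, set $\us_{n+1}=J_{\theta_n\Sa}\us_n$ and
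$\us_{n+1}^*=(\us_n-\us_{n+1})/\theta_n$. Monotonicity gives
$\scal{\us_{n+1}^*}{\us_n^*-\us_{n+1}^*}\geq0$, so
$\|\us_{n+1}^*\|\leq\|\us_n^*\|$. By Proposition~\ref{basic}(i) and
\eqref{step},
\begin{align*}
\|\x_{n+1}-\us_{n+1}\|^2-\|\x_n-\us_n\|^2
&=-2\theta_n\scal{\x_n-\us_{n+1}}{\ts_n-\us_{n+1}^*}
+\theta_n^2\big(\|\ts_n\|^2-\|\us_{n+1}^*\|^2\big)\\
&\leq-2\theta_n\Delta_n+d_n^2+2\theta_n\scal{\x_n-\p_n}{\us_{n+1}^*}\\
&\leq-(\varepsilon/2)d_n^2+\Lambda^{-2}\rho_n^2
+\Lambda^2\theta_n^2\|\us_0^*\|^2.
\end{align*}
Sum these inequalities and note that, by \eqref{ctrl},
$\sum_{\nu<n}\rho_\nu^2\leq\kappa^2(M+1)\sum_{\nu<n}d_\nu^2
=(\varepsilon\Lambda^2/4)\sum_{\nu<n}d_\nu^2$.
\end{proof}

The second principle concerns an interval on which $\eta_n>0$.

\begin{proposition}\label{anch}
In \eqref{scheme}, suppose that $(\eta_n,\g_n)=(1/\tau,\g)$ for
$a\leq n<b$. Set $\z=J_{\tau\Sa}(\x_0+\tau\g)$ and $e_n=\|\x_n-\z\|$.
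Then:
\begin{enumerate}
\item $e_{n+1}^2\leq(1-\theta_n/\tau)e_n^2$ for $a\leq n<b$.
\item If $\tau\geq1$ and \eqref{ctrl} holds for $a+M\leq n<b$, then
\[
e_b\leq2\exp\Big(-\frac{b-a}{4\kappa\tau N}\Big)e_a,
\quad\text{where }N=(M+1)(\lambda+1)\text{ and }
\lambda=\lceil\log_2(16\kappa\tau)\rceil.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Since $\h_n+(\x_n-\z)/\tau\in\Sa\z$, Proposition~\ref{basic}(i)
gives
\[
\scal{\p_n-\z}{\s_n}+\xi_n\geq\frac{\scal{\p_n-\z}{\x_n-\z}}{\tau}
\geq\frac{e_n^2-\|\x_n-\p_n\|^2}{2\tau}.
\]
That is,
\begin{equation}\label{sep}
\scal{\x_n-\z}{\s_n}\geq\Delta_n+e_n^2/(2\tau).
\end{equation}
Expand $e_{n+1}^2$ and use \eqref{step}.

(ii): As $-\Delta_n\leq\rho_n^2$, \eqref{sep} yields
$e_n^2\leq2\tau(e_n\rho_n+\rho_n^2)$, hence $e_n\leq4\tau\rho_n$. Let
$a\leq\nu\leq b-N$. We claim that
\begin{equation}\label{contr}
e_{\nu+N}\leq\exp(-1/(4\kappa\tau))e_\nu.
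\end{equation}
If $\theta_n>1/(2\kappa)$ for some $n\in[\nu,\nu+N-1]$, this follows
from (i). Otherwise, cut this interval into consecutive windows of
$M+1$ indices, and let $\mu_0,\ldots,\mu_\lambda$ be the maxima of
$d_n$ over them. By (i), $\mu_0\leq2e_\nu$. After the first window,
$d_n=\theta_n\|\s_n\|\leq\overline d_n/2$. Thus
$\mu_i\leq\max\{\mu_{i-1},\mu_i\}/2$, which means that
$\mu_i\leq\mu_{i-1}/2$. Therefore
\[
e_{\nu+N}\leq e_{\nu+N-1}\leq4\kappa\tau\mu_\lambda
\leq8\kappa\tau2^{-\lambda}e_\nu\leq e_\nu/2,
\]
and \eqref{contr} holds again. Apply it $\lfloor(b-a)/N\rfloor$ times
and use (i).
\end{proof}

\section{Asynchronous block-iterative methods without dual solutions}
\label{s3}

Write $\X=\bigoplus_{j\in J}\X_j$, where $j$ runs through the variables
$x_i$, $y_k$, $z_k$, and $v_k^*$. The operators $\mathsf A$ and
$\mathsf C$ act componentwise, through operators $\mathsf A_j$ and
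$\mathsf C_j$ on $\X_j$. The $j$th component of $\mathsf B$ is
$\mathsf B_j\colon\X\to\X_j$.

\begin{assumption}\label{as1}
$\sigma>1/(4\alpha)$ and $\varepsilon\in\left]0,1\right[$. For all
$j\in J$ and $n\in\NN$, $\gamma_{j,n}\geq\varepsilon$, and
$1/\gamma_{j,n}$ is at least $\alpha_i^l+\chi+\sigma$,
$\beta_k^l+\sigma$, $\delta_k^l+\sigma$, or $\varepsilon$, according as
$j$ corresponds to $x_i$, $y_k$, $z_k$, or $v_k^*$.
\end{assumption}

\begin{assumption}\label{as2}
$M\in\NN$ and, for all $j\in J$ and $n\in\NN$, $\vartheta_j(n)\in\NN$
satisfies $n-M\leq\vartheta_j(n)\leq n$.
\end{assumption}

\begin{algorithm}\label{alg1}
Under Assumptions~\ref{as1} and~\ref{as2}, run \eqref{scheme} with
$(\p_n,\ts_n,\xi_n)$ given by
\begin{equation}\label{block}
\begin{array}{l}
\text{for every }j\in J,\text{ with }\nu=\vartheta_j(n)\\
\left\lfloor\begin{array}{l}
\q_{j,n}=\x_{j,\nu};\\
\p_{j,n}=J_{\gamma_{j,\nu}\mathsf A_j}\big(\x_{j,\nu}+\gamma_{j,\nu}
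(\h_{j,\nu}-\mathsf B_j\x_\nu-\mathsf C_j\x_{j,\nu})\big);\\
\mathsf a_{j,n}=\gamma_{j,\nu}^{-1}(\x_{j,\nu}-\p_{j,n})
+\h_{j,\nu}-\mathsf B_j\x_\nu;
\end{array}\right.\\
\ts_n=\mathsf a_n+\mathsf B\p_n;\quad
\xi_n=(4\alpha)^{-1}\|\Pi(\p_n-\q_n)\|^2.
\end{array}
\end{equation}
\end{algorithm}

Since $\mathsf a_n\in\mathsf A\p_n+\mathsf C\q_n$, this triple lies in
$\EE$. If $\vartheta_j(n)=\vartheta_j(n-1)$, block $j$ is not
activated and its stored values are reused.

\begin{remark}\label{ident}
Algorithm~\ref{alg1} contains \cite[Algorithm~3.4]{BC}. In the notation
of that paper, let $\gamma_{j,n}$ stand for $\gamma_{i,n}$,
$\mu_{k,n}$, $\nu_{k,n}$, or $\sigma_{k,n}$. Let $\vartheta_j(n)$ be
the starting time of the latest incorporated computation for the
corresponding index $i$ or $k$, so that $M=P+T$. With $\eta_n=0$ and
$\g_n=0$, \eqref{block} produces $\p_n=(a_n,b_n,d_n,e_n^*)$,
$\ts_n=(p_n^*,q_n^*,t_n^*,e_n)$, and the same $\Delta_n$. The step rule
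in \eqref{scheme} admits
\begin{equation}\label{trunc}
\theta_n=\min\{\overline\theta,\lambda_n\Delta_n/\|\ts_n\|^2\},\qquad
\lambda_n\in[\varepsilon,2-\varepsilon],\quad
\overline\theta\in[\varepsilon,+\infty].
\end{equation}
The algorithm of \cite{BC} is the case $\overline\theta=+\infty$. We
call the steps \emph{truncated} if $\overline\theta<+\infty$.
\end{remark}

\begin{lemma}\label{est}
In Algorithm~\ref{alg1}, set
$c=\min\{\sigma-1/(4\alpha),\varepsilon\}/3$ and
\[
\zeta_n=\max_{(n-M)^+\leq\nu\leq n}
\big(\|\x_\nu-\x_n\|+\|\h_\nu-\h_n\|\big).
\]
There is $\kappa_0\geq1$, independent of $(\eta_n,\g_n)_{n\in\NN}$,
such that $\rho_n\leq\kappa_0(d_n+\zeta_n)$ whenever $\eta_n\leq c$. If,
in addition, $(\eta_\nu,\g_\nu)$ is constant for
$(n-M)^+\leq\nu\leq n$, then \eqref{ctrl} holds with
$\kappa=(2M+1)\kappa_0$.
\end{lemma}
\begin{proof}
The constants $c_1,\ldots,c_4$ below depend only on $\alpha$, $\sigma$,
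$\varepsilon$, the cardinality of $J$, and the Lipschitz constant of
$\mathsf B$. Put $\pi_n=\|\x_n-\p_n\|$ and
\[
\s_n'=\big(\gamma_{j,\vartheta_j(n)}^{-1}(\x_{j,n}-\p_{j,n})\big)_j
-\mathsf B\x_n+\mathsf B\p_n.
\]
By \eqref{block}, $\|\s_n-\s_n'\|+\|\q_n-\x_n\|\leq c_1\zeta_n$. Hence
\begin{equation}\label{up}
\rho_n\leq c_2(\pi_n+\zeta_n).
\end{equation}
The terms involving $U$ cancel in $\scal{\x_n-\p_n}{\s_n'}$, so
Assumption~\ref{as1} gives
\[
\scal{\x_n-\p_n}{\s_n'}\geq\sigma\|\Pi(\x_n-\p_n)\|^2
+\varepsilon\|\Pi'(\x_n-\p_n)\|^2.
\]
Moreover, $\xi_n\leq(4\alpha)^{-1}(\|\Pi(\x_n-\p_n)\|+c_1\zeta_n)^2$.
For $\eta_n\leq c$, Young's inequality thus yields
\begin{equation}\label{low}
\Delta_n\geq2c\pi_n^2-c_3(\pi_n\zeta_n+\zeta_n^2)
\geq c\pi_n^2-c_4\zeta_n^2.
\end{equation}
Suppose that $\Delta_n>0$. Either
$\theta_n\geq\varepsilon\Delta_n/\|\s_n\|^2$, and then
$\varepsilon\Delta_n\leq d_n\|\s_n\|$, or $\theta_n\geq\varepsilon$,
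and then $\varepsilon\Delta_n\leq\varepsilon\pi_n\|\s_n\|\leq\pi_nd_n$.
So $\varepsilon\Delta_n\leq d_n\rho_n$, whatever the sign of
$\Delta_n$. Consequently,
$c\pi_n^2\leq c_4\zeta_n^2+\varepsilon^{-1}c_2d_n(\pi_n+\zeta_n)$, and
$\pi_n$ is at most a constant multiple of $d_n+\zeta_n$. The first claim
follows from \eqref{up}. For the second, note that
$\zeta_n\leq2M\overline d_n$.
\end{proof}

Here is the main result. Item (i) is \cite[Theorem~3.5]{BC}, with a
wider range of steps. The other items cover the case excluded there.

\begin{theorem}\label{t1}
Run Algorithm~\ref{alg1} with $\eta_n=0$ and $\g_n=0$ for every $n$.
When $\Theta_n>0$, set
\[
\m_n=\frac{\x_0-\x_n}{\Theta_n}\quad\text{and}\quad
\omega_n=\frac1{\Theta_n}\sum_{\nu<n}\theta_\nu\Pi\p_\nu.
\]
\begin{enumerate}
\item If \eqref{dual} has a solution, then $\sum_nd_n^2<+\infty$,
$\x_n-\p_n\to0$, and $(\x_n)$ converges weakly to a zero of $\Sa$.
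\end{enumerate}
If \eqref{dual} has no solution, then the following hold:
\begin{enumerate}[resume]
\item $\Theta_n\to+\infty$ and $(\x_n)$ is unbounded.
\item $\|\m\|\leq\varliminf\|\m_n\|\leq\varlimsup\|\m_n\|
\leq(1+\Lambda)\|\m\|$, with $\Lambda$ as in Proposition~\ref{comp}.
Thus $\m_n\to0$ if and only if $\m=0$.
\item If $\m\neq0$, then $\m_n\to\m$ if and only if
$\theta_n/\Theta_{n+1}\to0$.
\item If $(\theta_n)$ is bounded, in particular if the steps are
truncated, then $\m_n\to\m$. If also $\Z\neq\varnothing$, then
$\|\m_n-\m\|=O(1/\sqrt n)$.
\item If Problem~\ref{prob} is variational and $0$-feasible, then
$(\omega_n)$ approaches $W_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{est}, Proposition~\ref{comp} applies. We record three
facts. First, since $\|\us_n-\us_0\|\leq\Theta_n\|\us_0^*\|$,
\eqref{master} gives, for every $(\us_0,\us_0^*)\in\gra\Sa$,
\begin{equation}\label{growth}
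\|\x_0-\x_n\|\leq2\|\x_0-\us_0\|+\|\us_0^*\|
\Big(\Theta_n+\Lambda\Big(\sum_{\nu<n}\theta_\nu^2\Big)^{1/2}\Big).
\end{equation}
Second, by \eqref{step}, for every $\us\in\X$,
\begin{equation}\label{erg}
2\theta_n\big(\scal{\p_n-\us}{\ts_n}+\xi_n\big)
=2\theta_n\scal{\x_n-\us}{\ts_n}-2\theta_n\Delta_n
\leq\|\x_n-\us\|^2-\|\x_{n+1}-\us\|^2.
\end{equation}
Third, if $\rho_n\to0$, every weak sequential cluster point $\x$ of
$(\x_n)$ is a zero of $\Sa$. Indeed, Proposition~\ref{basic}(i) then
gives $\scal{\x-\us}{\us^*}\leq0$ on $\gra\Sa$, and $\Sa$ is maximally
monotone.

(i): Take $\us_0\in\zer\Sa$ and $\us_0^*=0$ in \eqref{master}. Then
$\sum_n\rho_n^2<+\infty$, and $\sum_nd_n^2<+\infty$ by \eqref{step}. By
\eqref{erg} and Proposition~\ref{basic}(i), $\|\x_n-\us\|$ is
nonincreasing for every $\us\in\zer\Sa$. Apply the third fact and
Lemma~\ref{a1}(iv).

(ii): If $(\Theta_n)$ were bounded, \eqref{master} and \eqref{growth}
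would show that $\rho_n\to0$ and that $(\x_n)$ is bounded. The third
fact would produce a zero of $\Sa$. Hence $\Theta_n\to+\infty$. Suppose
that $(\x_n)$ is bounded. By \eqref{ctrl}, so are $(\p_n)$ and the
averages $\overline\p_n=\Theta_n^{-1}\sum_{\nu<n}\theta_\nu\p_\nu$.
Summing \eqref{erg} and using Proposition~\ref{basic}(i), we get
$\scal{\overline\p_n-\us}{\us^*}\leq\|\x_0-\us\|^2/(2\Theta_n)$ on
$\gra\Sa$. A weak sequential cluster point of $(\overline\p_n)$ is then
a zero of $\Sa$, a contradiction.

(iii): The vector $\m_n$ is a convex combination of
$\ts_0,\ldots,\ts_{n-1}$. By Proposition~\ref{basic}(ii), it lies in
the convex set $\cran\Sa$, so $\|\m_n\|\geq\|\m\|$. For the upper
bound, divide \eqref{growth} by $\Theta_n$, use
$\sum_{\nu<n}\theta_\nu^2\leq\Theta_n^2$, let $n\to+\infty$, and take
the infimum over $\gra\Sa$.

(iv): Suppose that $\theta_n/\Theta_{n+1}\to0$. As
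$\Theta_n\uparrow+\infty$, we have
$\sum_{\nu<n}\theta_\nu^2\leq\Theta_n\max_{\nu<n}\theta_\nu
=o(\Theta_n^2)$. The argument for (iii) now gives
$\varlimsup\|\m_n\|\leq\|\m\|$, and $\m_n\to\m$ by Lemma~\ref{a2}(i).

Conversely, suppose that $\m_n\to\m$ and that $\theta_n/\Theta_{n+1}$
is bounded away from $0$ along a subsequence, to which we restrict $n$.
Then
\begin{equation}\label{ray}
\x_\nu=\x_0-\Theta_\nu\m+o(\Theta_{n+1})
\quad\text{for }n-M\leq\nu\leq n+1.
\end{equation}
Hence $\ts_n=(\x_n-\x_{n+1})/\theta_n\to\m$ and, by \eqref{ctrl},
$\x_n-\p_n=O(\Theta_{n+1})$. Since $\Delta_n>0$, we have
$\xi_n\leq\scal{\x_n-\p_n}{\ts_n}=O(\Theta_{n+1})$, so
$\Pi(\p_n-\q_n)=o(\Theta_{n+1})$. If $j$ corresponds to $v_k^*$ and
$\nu=\vartheta_j(n)$, then
$\p_{j,n}-\q_{j,n}=\gamma_{j,\nu}(U\Pi\x_\nu-r)_k$. This is
$o(\Theta_{n+1})$ by \eqref{ray} and Proposition~\ref{basic}(iii).
Therefore
\[
\tfrac12\theta_n\|\ts_n\|^2\leq\scal{\x_n-\p_n}{\ts_n}
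=\scal{\x_n-\q_n}{\m}+o(\Theta_{n+1}).
\]
By \eqref{ray}, up to $o(\Theta_{n+1})$, each component of $\x_n-\q_n$
is a nonpositive multiple of the same component of $\m$. The right-hand
side is thus at most $o(\Theta_{n+1})$. As $\ts_n\to\m\neq0$, this
contradicts the choice of the subsequence.

(v): The first claim follows from (ii)--(iv). Let
$\theta=\sup_n\theta_n$, $\us_0\in\Z$, and $\us_0^*=\m$. Then $\m\neq0$
because $\zer\Sa=\varnothing$. Since $\m$ is the unique least-norm
element of $\cran\Sa$, Proposition~\ref{comp} gives $\us_n^*=\m$ and
$\us_n=\us_0-\Theta_n\m$. Also, $\rho_\nu\geq\|\ts_\nu\|\geq\|\m\|$. So
\eqref{master} yields
\[
\|\x_0-\us_0-\Theta_n(\m_n-\m)\|^2+\Lambda^{-2}n\|\m\|^2
\leq\|\x_0-\us_0\|^2+\Lambda^2\|\m\|^2\theta\Theta_n.
\]
It follows that $\|\m_n-\m\|=O(\Theta_n^{-1/2})$ and $n=O(\Theta_n)$.

(vi): Take a gap function $G$ with $\g=0$, and sum \eqref{erg} with
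$\us=(u,v_0^*)$. Proposition~\ref{gap}(i) and the convexity of $G$ give
$2\Theta_nG(\omega_n)\leq\|w_0-u\|^2-\|\Pi'(\x_n-\x_0)\|^2$. Since
$\Pi'\ts_\nu=r-U\Pi\p_\nu$, we have
$\Pi'(\x_n-\x_0)=\Theta_n(U\omega_n-r)$. Thus \eqref{pen} holds with
$\tau_n=\Theta_n$.
\end{proof}

If $M=0$, \eqref{low} gives
$c\|\x_n-\p_n\|^2\leq\Delta_n\leq\|\x_n-\p_n\|\,\|\ts_n\|$, so
$\theta_n\leq2/c$ and no truncation is needed in (v). With delays, the
algorithm of \cite{BC} can diverge geometrically in a wrong direction,
even on a bounded gradient field.

\begin{example}\label{ex}
Let $\HH=\RR\oplus\RR$, $\GG=\{0\}$, $A_i=C_i=Q_i=0$, $s_i^*=0$, and
\[
Rx=(1+\psi(x),1-\psi(x)),\quad\text{where}\quad
\psi(x)=\proj_{[-6000,5000]}\big((x_1-x_2)/2\big).
\]
Then $\Sa=R$ is the $1$-Lipschitzian gradient of a convex function,
$\m=(1,1)$, and $\Z$ is the diagonal. Take $\alpha=10^6$,
$\sigma=10^{-3}$, $\varepsilon=10^{-4}$, and
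$\overline\theta=+\infty$. With $\h_n=0$, \eqref{block} reads
$\p_{j,n}=\x_{j,\nu}-\gamma_{j,\nu}R_j\x_\nu$ and $\ts_n=R\p_n$. For
$\ell\in\NN$, set
\[
c_\ell=1000(1.1)^\ell,\quad X_\ell=-c_\ell(74,62),\quad
X_\ell'=-c_\ell(64,74),\quad q_\ell=-c_\ell(74,74),
\]
so that $RX_\ell=(-5999,6001)$ and $RX_\ell'=(5001,-4999)$. Let
\[
\gamma_{1,2}=\gamma_{2,2}=\gamma=1-\tfrac{11}{6000},\quad
\gamma_{1,4\ell+1}=\tfrac5{5999},\quad
\gamma_{2,4\ell+3}=\tfrac1{4999},\quad
\gamma_{2,4\ell+4}=\tfrac{27}{4999},
\]
and let all other $\gamma_{j,n}$ equal $1/2$. Start at
$\x_0=X_0+RX_0/2$. The even iterations are as follows.
\[
\begin{array}{c|c|c|c|c|c|c}
n&(\vartheta_1(n),\vartheta_2(n))&\p_n&\ts_n&\Delta_n+\xi_n
&\theta_n&\x_{n+1}\\\hline
0&(0,0)&X_0&RX_0&\|RX_0\|^2/2&1/2&X_0\\
2&(2,2)&X_0-\gamma RX_0&(-10,12)&132002\gamma&1000&X_0'\\
4\ell+4&(4\ell+1,4\ell+3)&q_\ell+(5,1)&(3,-1)&30c_\ell-14
&5.8c_\ell&X_{\ell+1}\\
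4\ell+6&(4\ell+1,4\ell+4)&q_\ell+(5,27)&(-10,12)&143.6c_\ell-274
&1.1c_\ell&X_{\ell+1}'
\end{array}
\]
In each row, $0<\xi_n<20$, and hence
$\lambda_n=\theta_n\|\ts_n\|^2/\Delta_n\in\left]1,1.95\right[$. For odd
$n$, set $\vartheta_j(n)=\vartheta_j(n-1)$. Then
$\Delta_n=(1-\lambda_{n-1})\Delta_{n-1}<0$ and $\x_{n+1}=\x_n$. By
induction, this is a run of \cite[Algorithm~3.4]{BC} with delays at
most $6$, and $\|\x_n\|$ grows geometrically. The coordinates of each
$\ts_n$, and hence of each $\m_n$, add up to $2$. The cluster points of
$(\m_n)$ are therefore $(74,62)/68$ and $(64,74)/69$. Neither is $\m$.
\end{example}

To solve the normal saddle form, we couple two runs. The first
estimates the defect and the second uses the estimate as a right-hand
side.

\begin{algorithm}\label{alg2}
For $\ell\in\NN$, set $n_\ell=2^\ell-1$,
$\tau_\ell=2^\ell/(\ell+1)^3$, and $\hat\tau_\ell=\tau_\ell/(\ell+1)$.
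Perform two runs of Algorithm~\ref{alg1} from $\x_0$, the second marked
with hats. For $n_\ell\leq n<n_{\ell+1}$, use
\[
(\eta_n,\g_n)=(1/\tau_\ell,0),\quad
(\hat\eta_n,\hat\g_n)=(1/\hat\tau_\ell,\bs_\ell),\quad
\text{where }\bs_0=0\text{ and }
\bs_{\ell+1}=\frac{\x_0-\x_{n_{\ell+1}}}{\tau_\ell}.
\]
\end{algorithm}

The blocks are not synchronized at the times $n_\ell$. Neither $M$ nor
the norms $\|L_{ki}\|$ need to be known.

\begin{theorem}\label{t2}
Algorithm~\ref{alg2} has the following properties:
\begin{enumerate}
\item $\bs_\ell\to\m$. If $\Z\neq\varnothing$, then
$\|\bs_\ell-\m\|=O((\log n_\ell)^3/n_\ell)$.
\item If $\Z\neq\varnothing$, then $\hat\x_n\to\proj_\Z\x_0$,
$\hat\p_n\to\proj_\Z\x_0$, and $\hat\ts_n\to\m$.
\item If $\Z=\varnothing$, then $\|\hat\x_{n_\ell}\|\to+\infty$.
\item If Problem~\ref{prob} is variational and $\m$-feasible, then
$(\Pi\x_{n_\ell})$ approaches $W_\m$.
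\end{enumerate}
\end{theorem}
\begin{proof}
Set $\z_\ell=J_{\tau_\ell\Sa}\x_0$ and
$E_\ell=\|\x_{n_{\ell+1}}-\z_\ell\|$. By Lemma~\ref{a2}(iii),
$\z_\ell=O(2^\ell)$. For $\ell$ large, Lemma~\ref{est} allows us to
apply Proposition~\ref{anch}(ii) with $a=n_\ell$, $b-a=2^\ell$, and
$N=O(\ell)$. Hence, for some $\beta>0$,
\[
E_\ell\leq2e^{-\beta\ell^2}\|\x_{n_\ell}-\z_\ell\|
\leq2e^{-\beta\ell^2}\big(E_{\ell-1}+O(2^\ell)\big),
\]
and so $E_\ell\to0$.

(i): We have
$\|\bs_{\ell+1}-(\x_0-\z_\ell)/\tau_\ell\|=E_\ell/\tau_\ell$. Apply
Lemma~\ref{a2}(iii).

(ii)\&(iii): Set
$\hat\z_\ell=J_{\hat\tau_\ell\Sa}(\x_0+\hat\tau_\ell\bs_\ell)$. Since
$(\bs_\ell)$ is bounded and resolvents are nonexpansive,
$\hat\z_\ell=O(2^\ell)$. The argument above therefore gives
$\hat E_\ell=\|\hat\x_{n_{\ell+1}}-\hat\z_\ell\|\to0$.

Suppose that $\Z\neq\varnothing$. As
$J_{\tau(\Sa-\m)}\x_0=J_{\tau\Sa}(\x_0+\tau\m)$, (i) yields
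\[
\|\hat\z_\ell-J_{\hat\tau_\ell(\Sa-\m)}\x_0\|
\leq\hat\tau_\ell\|\bs_\ell-\m\|=O(1/\ell).
\]
Thus $\hat\z_\ell\to\proj_\Z\x_0$ by Lemma~\ref{a1}(iii). For
$n_\ell\leq n<n_{\ell+1}$, Proposition~\ref{anch}(i) gives
$\|\hat\x_n-\hat\z_\ell\|\leq\hat E_{\ell-1}
+\|\hat\z_{\ell-1}-\hat\z_\ell\|$. Hence $\hat\x_n\to\proj_\Z\x_0$. It
follows that $\hat\h_n\to\m$, $\hat d_n+\hat\zeta_n\to0$, and, by
Lemma~\ref{est}, $\hat\rho_n\to0$. This proves (ii).

Next, $\bs_\ell+(\x_0-\hat\z_\ell)/\hat\tau_\ell\in\Sa\hat\z_\ell$.
Along a bounded subsequence of $(\hat\z_\ell)$, the left-hand side
would tend to $\m$, and Lemma~\ref{a1}(i) would produce a point in
$\Z$. This proves (iii).

(iv): Combine Proposition~\ref{gap}(iii) with $E_\ell\to0$.
\end{proof}

\begin{remark}
If \eqref{dual} is solvable, the limit in (ii) is that of
\cite[Algorithm~3.6]{BC}. The condition $\Z\neq\varnothing$ is strictly
weaker. For instance, it holds whenever $\X$ is finite-dimensional and
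the graph of each operator is a finite union of convex polyhedra,
because the range of $\Sa$ is then such a union and is closed. This
covers all linear and convex quadratic programs, including infeasible
and unbounded ones. The rate in (i) is within a logarithmic factor of
the rate $O(1/n)$, which is optimal for estimating the minimal
displacement vector by synchronous fixed point iterations \cite{PR}.
\end{remark}

\section{Applications}\label{s4}

Both applications rest on the following statement, which involves no
qualification condition.

\begin{corollary}\label{cor}
Suppose that $\X$ is finite-dimensional, that Problem~\ref{prob} is
variational and $0$-feasible, and that $W_0$ is nonempty and bounded.
\begin{enumerate}
\item In Theorem~\ref{t1}, either $(\x_n)$ is bounded and $(\Pi\x_n)$
converges to a point in $W_0$, or $(\x_n)$ is unbounded and
$\dist(\omega_n,W_0)\to0$.
\item In Algorithm~\ref{alg2}, $\dist(\Pi\x_{n_\ell},W_0)\to0$.
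\end{enumerate}
\end{corollary}
\begin{proof}
(i): Use Theorem~\ref{t1}(i), (ii), (vi), and
$\Pi(\zer\Sa)\subset W_0$. (ii): By Proposition~\ref{gap}(iv), $\m=0$.
Apply Theorem~\ref{t2}(iv).
\end{proof}

\subsection{Application to variational inequalities}

Let $(\HH_i)_{i\in I}$ and $\GG_0$ be Euclidean spaces, where
$0\notin I$. Let $E_i,E_i'\subset\HH_i$ be closed convex sets with
nonempty bounded intersection, and let $L_i\colon\HH_i\to\GG_0$ be
linear. Let $B=B_0^m+B_0^c+B_0^l\colon\GG_0\to\GG_0$ be single-valued,
with summands as in Problem~\ref{prob}. Following
\cite[Problem~4.1]{BC}, we seek
\begin{equation}\label{vi}
\overline y\in D=\sum_{i\in I}L_i(E_i\cap E_i')\quad\text{such that}
\quad(\forall y\in D)\ \scal{\overline y-y}{B\overline y}\leq0.
\end{equation}
Take $K=I\cup\{0\}$, $\GG_i=\HH_i$, $A_i=N_{E_i}$, $B_i^m=N_{E_i'}$,
$D_k^m=N_{\{0\}}$, $L_{ii}=\mathrm{Id}$, and $L_{0i}=L_i$, with all
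remaining data zero. This problem is variational and $0$-feasible: $F$
is an indicator function and $A'$ consists of $B_0^m$. The set $W_0$
consists of the triples $(x,y,0)$ such that $x_i=y_i\in E_i\cap E_i'$
and $y_0=\sum_iL_ix_i$ solves \eqref{vi}. It is bounded, and it is
nonempty by Lemma~\ref{a1}(ii). Thus Corollary~\ref{cor} applies
without the condition $N_{E_i\cap E_i'}=N_{E_i}+N_{E_i'}$ required in
\cite[Corollary~4.3]{BC}.

\subsection{Application to multivariate minimization}

Let $f_i\in\Gamma_0(\HH_i)$ and $g_k,h_k\in\Gamma_0(\GG_k)$, and let
$\Phi$, $\varphi_i$, and $\psi_k$ be convex functions with Lipschitzian
gradients. Consider the problem
\begin{equation}\label{min}
\underset{Lx=y+z}{\text{minimize}}\quad\Phi(x)
+\sum_{i\in I}(f_i+\varphi_i)(x_i)
+\sum_{k\in K}\big((g_k+\psi_k)(y_k)+h_k(z_k)\big).
\end{equation}
Eliminating $y$ and $z$ gives \cite[Problem~4.5]{BC}. Take
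$A_i=\partial f_i$, $B_k^m=\partial g_k$, $D_k^m=\partial h_k$,
$C_i=\nabla\varphi_i$, $B_k^c=\nabla\psi_k$, and $R=\nabla\Phi$, with
all remaining data zero. The problem is variational, with $A'=0$. It is
$0$-feasible when \eqref{min} has a feasible point of finite value, and
$W_0$ is then its set of minimizers by Fermat's rule. Corollary~\ref{cor}
thus dispenses with the Kuhn--Tucker point required in
\cite[Corollary~4.7]{BC}. In finite dimension, it gives a convergent
sequence whenever the minimizer is unique. Without uniqueness,
convergence in distance cannot be upgraded to convergence, by this or
any other deterministic proximal method.

\begin{proposition}\label{imp}
Consider a deterministic procedure which, for $f,g\in\Gamma_0(\RR^2)$,
outputs a sequence $(a_n)$ in $\RR^2$. Suppose that each term is
determined by finitely many adaptively chosen evaluations of
$\prox_{\gamma f}$ and $\prox_{\gamma g}$, $\gamma>0$. Then there exist
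$f$ and $g$ with compact intersecting domains for which $(a_n)$ does
not converge to a minimizer of $f+g$.
\end{proposition}
\begin{proof}
Suppose not. Let $f=\iota_{[-1,1]\times\{0\}}$. For numbers
$0=c_0\leq c_1\leq\cdots$ to be chosen, set
\[
\phi_j(s,t)=-4^{-j}\big(2+(-1)^js\big)-c_jt,\qquad
g_\ell(s,t)=-\sqrt t+\max_{j\leq\ell}\phi_j(s,t)
\]
on $[-1,1]\times[0,1]$, and $g_\ell=+\infty$ elsewhere. Since
$\phi_j(s,0)$ increases with $j$, the only minimizer of $f+g_\ell$ is
$((-1)^\ell,0)$. Because of the term $-\sqrt t$, $g_\ell$ has no
subgradient where $t=0$. Hence $t>0$ at every value of
$\prox_{\gamma g_\ell}$.

Given $c_0,\ldots,c_\ell$, run the procedure on $(f,g_\ell)$ and pick
$N_\ell\geq\ell$ with $\|a_{N_\ell}-((-1)^\ell,0)\|<1/2$. Choose
$c_{\ell+1}\geq c_\ell$ so that $c_{\ell+1}t\geq3$ at the finitely many
proximal points $(s,t)$ of $g_\ell$ computed up to then. At these
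points, $\phi_j\leq-3\leq\phi_0$ for every $j>\ell$.

The function $g=\sup_\ell g_\ell$ lies in $\Gamma_0(\RR^2)$ and has
domain $[-1,1]\times[0,1]$. It majorizes $g_\ell$ and agrees with it at
these points, so the same queries to $g$ return the same answers. On
input $(f,g)$, the procedure therefore outputs the same $a_{N_\ell}$
for every $\ell$, and $(a_n)$ diverges. This is a contradiction.
\end{proof}

\appendix
\section{Appendix}\label{app}

Here $S$ is a maximally monotone operator on a real Hilbert space $X$,
and $x_0\in X$.

\begin{lemma}[{\cite[Chapters 5, 20, 21, 23, and 25]{Book}}]\label{a1}
\leavevmode
\begin{enumerate}
\item $\cran S$ is convex, and $\gra S$ is sequentially closed in the
weak$\times$strong topology.
\item If $S'$ is maximally monotone with $\dom S'=X$, then $S+S'$ is
maximally monotone. If $\dom S$ is bounded, then $S$ is surjective.
\item If $\zer S\neq\varnothing$, then
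$J_{\tau S}x_0\to\proj_{\zer S}x_0$ as $\tau\to+\infty$.
\item Let $Z\subset X$ be nonempty. If $(\|x_n-z\|)$ is nonincreasing
for every $z\in Z$ and all weak sequential cluster points of $(x_n)$
lie in $Z$, then $(x_n)$ converges weakly to a point in $Z$.
\end{enumerate}
\end{lemma}

The next facts are also classical; we include the short proofs.

\begin{lemma}\label{a2}
Set $m=\proj_{\cran S}0$ and $y_\tau=(x_0-J_{\tau S}x_0)/\tau$.
\begin{enumerate}
\item If $g\in\cran S$, then
$\|g-m\|^2\leq\scal{g}{g-m}\leq\|g\|^2-\|m\|^2$.
\item If $\xi\geq0$ and $\scal{p-u}{t-u^*}\geq-\xi$ for all
$(u,u^*)\in\gra S$, then $t\in\cran S$.
\item $y_\tau\to m$ as $\tau\to+\infty$. If $m\in Su$, then
$\|y_\tau-m\|\leq\|x_0-u\|/\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Both inequalities amount to $\scal{m}{g-m}\geq0$.

(ii): Take $u=J_{\tau S}(p+\tau t)$ and $u^*=t+(p-u)/\tau\in Su$. Then
$\tau\|t-u^*\|^2\leq\xi$. Let $\tau\to+\infty$.

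(iii): For $(u,u^*)\in\gra S$, we have $u=J_{\tau S}(u+\tau u^*)$, so
nonexpansiveness gives $\|y_\tau\|\leq\|u^*\|+2\|x_0-u\|/\tau$. Hence
$\varlimsup\|y_\tau\|\leq\|m\|$. Since $y_\tau\in S(x_0-\tau y_\tau)$,
(i) yields $y_\tau\to m$. If $m\in Su$, monotonicity and (i) give
\[
0\leq\scal{x_0-\tau y_\tau-u}{y_\tau-m}
\leq\|x_0-u\|\,\|y_\tau-m\|-\tau\|y_\tau-m\|^2.\qedhere
\]
\end{proof}

\end{document}
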